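\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}} \def\RR{\mathbb{R}}
\def\calF{\mathcal{F}} \def\calN{\mathcal{N}}
\def\bx{\mathbf{x}} \def\bu{\mathbf{u}} \def\ba{\mathbf{a}}
\def\bh{\mathbf{h}} \def\bS{\mathbf{S}}
\def\btheta{\boldsymbol{\theta}} \def\bzeta{\boldsymbol{\zeta}}
\def\beps{\boldsymbol{\varepsilon}} \def\bSigma{\boldsymbol{\Sigma}}

\begin{document}
\title{A Plug-in Approach to Efficiency of the Fourier Analytical Estimator in Gaussian Shift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\bar\bx$ be the mean of $n$ independent $\calN(\btheta,\bSigma)$ vectors in $\RR^d$, and let $f$ be a known function whose Fourier transform has a finite absolute moment of order $s>1$. The main theorem of Zhou and Li~\cite{ZL} asserts that a truncated Fourier estimator of $f(\btheta)$ is asymptotically normal and efficient. We deduce it from two elementary estimates: the estimator is uniformly close to the plug-in estimator $f(\bar\bx)$, and the Taylor remainder of $f(\bar\bx)$ obeys a dimension-free bound. The result is an explicit $L^2$ approximation by an exactly normal variable, which gives both conclusions at once. It holds for every $s>1$ and every dimension. We also show that our lower bound on the truncation radius, which the original proof uses without stating it, is necessary.
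\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{model}
\bx_j=\btheta+\beps_j,\quad j=1,\dots,n,
\end{equation}
where $\btheta\in\RR^d$ is unknown and the $\beps_j$ are independent $\calN(\mathbf 0,\bSigma)$ vectors with $\bSigma$ positive definite. Write $\bar\bx=\btheta+\bar\beps$ for the sample mean. To estimate $f(\btheta)$ for a known smooth $f:\RR^d\to\RR$ when $d$ grows with $n$, Zhou and Li~\cite{ZL} built on an idea of Kolmogorov~\cite{Kol} and proposed $g(\bar\bx)$, where
\begin{equation}\label{estimator}
g(\bx):=\frac{1}{(2\pi)^{d/2}}\int_{\|\bzeta\|\le R}\calF f(\bzeta)\,
e^{\langle\bSigma\bzeta,\bzeta\rangle/2n}\,e^{i\bzeta\cdot\bx}\,d\bzeta .
\end{equation}
Put $\sigma_f^2(\btheta):=n^{-1}\langle\bSigma\nabla f(\btheta),\nabla f(\btheta)\rangle$. Their main result \cite[Theorem 5.1]{ZL} is that
\begin{equation}\label{goal}
\frac{g(\bar\bx)-f(\btheta)}{\sigma_f(\btheta)}\Rightarrow\calN(0,1)
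\qquad\text{and}\qquad
\frac{\EE_{\btheta}^{1/2}\big(g(\bar\bx)-f(\btheta)\big)^2}{\sigma_f(\btheta)}\to1
\end{equation}
when $\sigma_f(\btheta)$ is not too small, the effective rank of $\bSigma$ is $O(n^\alpha)$, and $f$ has smoothness $s>1/(1-\alpha)$ in a Besov-type norm. This article gives a short proof of that theorem.

Smoothness thresholds for efficient estimation of functionals go back to \cite{INK,Nem}. For H\"older classes in model (\ref{model}), Koltchinskii and Zhilova~\cite{KZ} found the sharp threshold $1/(1-\alpha)$ and reached it by iterated bootstrap. Later estimators based on high-order Taylor expansions allow general noise \cite{ZLZ,KL,CK}, and a Fourier construction for additive functions appears in \cite{ALT}. These works concern other estimators or other function classes, and the only earlier argument for (\ref{goal}) known to us is the original one. It replaces the random exponential in (\ref{estimator}) by $\prod_j(1+i\bzeta\cdot\beps_j/n)$ through $n$ swaps, expands the product into degenerate $U$-statistics, applies the central limit theorem to the first of them, and compares the variances of $f$ and of its truncation. Since it bounds the remainders in $L^1$, the argument as written gives only the first limit in (\ref{goal}).

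Our proof needs none of these steps. In Section~\ref{sec:plugin} we bound the two brackets in
\begin{equation}\label{split}
g(\bar\bx)-f(\btheta)=\nabla f(\btheta)\cdot\bar\beps
+\big[f(\bar\bx)-f(\btheta)-\nabla f(\btheta)\cdot\bar\beps\big]
+\big[g(\bar\bx)-f(\bar\bx)\big],
\end{equation}
each by integrating one scalar inequality. The leading term is exactly $\calN(0,\sigma_f^2(\btheta))$. For H\"older classes this route fails when $\alpha>1/2$, because the first bracket can be as large as $\|\bar\beps\|^2$. Here $f$ is an integral of plane waves, and each wave depends on the noise through a single coordinate $\bzeta\cdot\bar\beps$. If the expectation is taken wave by wave, the dimension never enters.

In Section~\ref{sec:normal} we obtain (\ref{goal}) with an explicit error bound, and we determine the radii $R$ for which it holds. Section~\ref{sec:lower} adds, for completeness, the lower bound which shows that $\sigma_f^2(\btheta)$ is the optimal variance. The whole proof of the main theorem is in Sections~\ref{pf:plugin} and~\ref{pf:normal}.

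The ingredients are not new. The use of a Fourier moment to reduce a problem to one-dimensional functions is familiar from Barron~\cite{Bar}. The formulation as an $L^2$ approximation by a normal variable follows \cite[Theorem 2.3]{KZ}. A splitting like (\ref{split}) occurs for a single observation and frequency inside each swap in \cite{ZL}, and is then integrated against $|\calF f|$. Our contribution is to observe that one such splitting, applied to the sample mean, proves the entire theorem.

\section{Preliminaries and Notations}

\subsection{Notations}

The Euclidean and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{op}$, and $\|X\|_{L^2}:=\EE_{\btheta}^{1/2}|X|^2$. The effective rank is $\mathbf r(\bSigma):=\mathrm{tr}(\bSigma)/\|\bSigma\|_{op}$. Limits are taken as $n\to\infty$. The index $s>1$ is fixed, while $d,\btheta,\bSigma,f$ and $R$ may all depend on $n$. We abbreviate
\[
\delta:=\sqrt{\|\bSigma\|_{op}/n},\qquad p:=\min\{s,2\}\in(1,2].
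\]
Thus $\bzeta\cdot\bar\beps$ is a centered normal variable with standard deviation at most $\delta\|\bzeta\|$.

\subsection{Besov-Type Norm}

Let $\calF$ be the unitary Fourier transform. Set $d\mu(\bzeta):=(2\pi)^{-d/2}\calF f(\bzeta)\,d\bzeta$, and let $|\mu|$ be its total variation measure. As in \cite{ZL}, the class $\calF^s(\RR^d)$ consists of the continuous real functions with
\[
\|f\|_{s,\infty,1}:=\int\max\{1,\|\bzeta\|^s\}\,d|\mu|<\infty .
\]
In particular,
\begin{equation}\label{moments}
\int\|\bzeta\|^q\,d|\mu|\le\|f\|_{s,\infty,1}\quad(0\le q\le s),
\qquad
|\mu|\{\|\bzeta\|>R\}\le R^{-s}\|f\|_{s,\infty,1}.
\end{equation}
Fourier inversion and differentiation under the integral give
\begin{equation}\label{inversion}
f(\bx)=\int e^{i\bzeta\cdot\bx}\,d\mu,\qquad
\nabla f(\bx)=\int i\bzeta\,e^{i\bzeta\cdot\bx}\,d\mu .
\end{equation}

\section{Comparison with the Plug-in Estimator}\label{sec:plugin}

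In this section, we state the bounds on the two brackets in (\ref{split}). The second bound is deterministic.

\begin{theorem}\label{thm:plugin}
Under model (\ref{model}), let $f\in\calF^s(\RR^d)$ with $s>1$, and let $0<R\le\sqrt n$. Then
\begin{align}
\big\|f(\bar\bx)-f(\btheta)-\nabla f(\btheta)\cdot\bar\beps\big\|_{L^2}
&\le4\delta^p\|f\|_{s,\infty,1},\label{taylor}\\
\sup_{\bx\in\RR^d}|g(\bx)-f(\bx)|
&\le e^{\|\bSigma\|_{op}/2}\,\delta^p\|f\|_{s,\infty,1}+|\mu|\{\|\bzeta\|>R\}.\label{uniform}
\end{align}
\end{theorem}

\begin{remark}
For a function with only a H\"older gradient, the standard counterpart of (\ref{taylor}) carries an extra factor $\mathbf r(\bSigma)^{p/2}$; see \cite[Proposition 2.1]{KL}. The absence of this factor is what allows a first-order expansion in any dimension.
\end{remark}

\section{Asymptotic Normality and Efficiency}\label{sec:normal}

In this section, we state the main theorem. We use the non-degeneracy condition of \cite{ZL}: $\sigma_f(\btheta)>0$ and, for a fixed constant $\tau$,
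\begin{equation}\label{tau}
\delta\,\|f\|_{s,\infty,1}\le\tau\,\sigma_f(\btheta).
\end{equation}

\begin{theorem}\label{thm:normal}
Under model (\ref{model}), let $f\in\calF^s(\RR^d)$ with $s>1$ satisfy (\ref{tau}), and let $0<R\le\sqrt n$. Then $Z:=\nabla f(\btheta)\cdot\bar\beps/\sigma_f(\btheta)$ is standard normal and
\begin{equation}\label{main}
\Big\|\frac{g(\bar\bx)-f(\btheta)}{\sigma_f(\btheta)}-Z\Big\|_{L^2}
\le\tau\Big\{\big(4+e^{\|\bSigma\|_{op}/2}\big)\delta^{p-1}+\frac1{\delta R^s}\Big\}.
\end{equation}
In particular, both limits in (\ref{goal}) hold if $\|\bSigma\|_{op}=O(1)$ and $\delta R^s\to\infty$.
\end{theorem}

In \cite[Section 2.1]{ZL}, $\|\bSigma\|_{op}$ is a constant that does not involve $n$. The condition on $R$ then reads $\sqrt n\,R^{-s}\to0$, and we recover their theorem.

\begin{corollary}[Zhou and Li]\label{cor:ZL}
Let $f\in\calF^s(\RR^d)$ satisfy (\ref{tau}). Suppose that $\|\bSigma\|_{op}\asymp1$, that $\mathbf r(\bSigma)=O(n^\alpha)$ with $\alpha\in(0,1)$, and that $s>1/(1-\alpha)$. Then (\ref{goal}) holds whenever $\sqrt{n/\mathbf r(\bSigma)}\le R\le\sqrt n$.
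\end{corollary}

\begin{remark}
The endpoints of this range are the two radii prescribed in \cite[Remark 3]{ZL}. The threshold $1/(1-\alpha)$ comes only from the smaller one. With $\|\bSigma\|_{op}\asymp1$ and $R=\sqrt n$, the bound (\ref{main}) is $O(n^{-(p-1)/2})$ for every $s>1$ and every $d$. By (\ref{taylor}), the plug-in estimator satisfies (\ref{main}) with right-hand side $4\tau\delta^{p-1}$, so (\ref{goal}) holds for $f(\bar\bx)$ as well.
\end{remark}

The printed statement of \cite[Theorem 5.1]{ZL} asks only that $R\le\sqrt n$, although the last step of its proof uses $\sqrt n\,R^{-s}\to0$. The next theorem shows that nothing is lost by making this condition explicit, and it describes what happens for an arbitrary $R\le\sqrt n$. Define
\[
f_R(\bx):=\int_{\|\bzeta\|\le R}e^{i\bzeta\cdot\bx}\,d\mu,\qquad
b:=\frac{f_R(\btheta)-f(\btheta)}{\sigma_f(\btheta)},\qquad
\rho:=\frac{\sigma_{f_R}(\btheta)}{\sigma_f(\btheta)}.
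\]

\begin{theorem}\label{thm:radius}
Under model (\ref{model}), let $s>1$, $\|\bSigma\|_{op}=O(1)$ and $0<R\le\sqrt n$.
\begin{enumerate}
\item[(i)] Let $f\in\calF^s(\RR^d)$ satisfy (\ref{tau}). The first limit in (\ref{goal}) holds if and only if $b\to0$ and $\rho\to1$. The second holds if and only if $b^2+\rho^2\to1$.
\item[(ii)] If $\delta R^s\not\to\infty$, there are Schwartz functions $f=f_n$ that satisfy (\ref{tau}) at $\btheta=\mathbf 0$ with $\tau=2^{s+1}$ and for which both limits in (\ref{goal}) fail.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In this section, we record why the second limit in (\ref{goal}) means efficiency. The result is a version of \cite[Theorem 6.3]{ZL}, and the method is that of \cite[Theorem 2.4]{KZ}. It is not used in the proof of Theorem~\ref{thm:normal}.

\begin{theorem}\label{thm:lower}
Under model (\ref{model}), let $f\in\calF^s(\RR^d)$ with $s>1$ satisfy (\ref{tau}) at $\btheta_0$. If $c>0$ and $\eta:=2\tau(c\delta)^{p-1}<1$, then
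\begin{equation}\label{lower}
\inf_T\sup_{\|\btheta-\btheta_0\|\le c\delta}
\frac{\EE_{\btheta}\big(T(\bar\bx)-f(\btheta)\big)^2}{\sigma_f^2(\btheta)}
\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac1{1+\pi^2/c^2}.
\end{equation}
The right-hand side tends to $1$ as $\delta\to0$ and then $c\to\infty$.
\end{theorem}

\begin{remark}\label{rem:threshold}
No lower bound can impose a dimension-dependent smoothness threshold on the unit ball of $\calF^s(\RR^d)$. Indeed, (\ref{inversion}), the bound $|e^{iw}-1|\le|w|$ and Minkowski's inequality give
\[
\EE_{\btheta}\big(f(\bar\bx)-f(\btheta)\big)^2\le\|\bSigma\|_{op}\|f\|_{s,\infty,1}^2/n .
\]
Hence, for known $f$ of bounded norm and $\bSigma=\mathbf I_d$, the rate $\max\{n^{-1},(d/n)^s\}$ stated in \cite[Remark 4]{ZL} is not the minimax rate when $(d/n)^s\gg n^{-1}$. A related problem in an earlier version of \cite{ZL} was pointed out in \cite[Remark 2.1]{KZ}. The lower bound of \cite{KZ} concerns H\"older balls and is unaffected.
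\end{remark}

\section{Conclusion and Discussion}

We have derived the theorem of Zhou and Li from the delta method, applied one frequency at a time. The proof does not use the fact that the factor $e^{\langle\bSigma\bzeta,\bzeta\rangle/2n}$ cancels the characteristic function of the noise. Under (\ref{tau}) this factor has no first-order effect, although it may still be useful when (\ref{tau}) fails.

Two extensions follow under the asymptotic assumptions of Theorem~\ref{thm:normal}. First, (\ref{uniform}) is valid for any positive semidefinite matrix in place of $\bSigma$, with $\delta$ computed from that matrix. So asymptotic normality persists if (\ref{estimator}) uses a positive semidefinite estimate $\widehat\bSigma$ with $\|\widehat\bSigma\|_{op}=O_P(\|\bSigma\|_{op})$. Second, Zhou and Li ask about heavy-tailed noise. For any centered i.i.d.\ noise with covariance $\bSigma$, Jensen's inequality gives $\EE|\bzeta\cdot\bar\beps|^p\le(\delta\|\bzeta\|)^p$. The proof below then yields (\ref{main}) in $L^1$, where $Z$ is now a standardized sum of independent real variables. Therefore $g(\bar\bx)$ is asymptotically normal whenever this sum satisfies Lindeberg's condition.

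\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:plugin}}\label{pf:plugin}
\begin{proof}
By (\ref{inversion}),
\[
f(\bar\bx)-f(\btheta)-\nabla f(\btheta)\cdot\bar\beps
=\int e^{i\bzeta\cdot\btheta}\big(e^{i\bzeta\cdot\bar\beps}-1-i\bzeta\cdot\bar\beps\big)\,d\mu .
\]
For real $w$ we have $|e^{iw}-1-iw|\le2\min\{|w|,w^2\}\le2|w|^p$. A standard normal variable $N$ has $\EE|N|^{2p}\le(\EE N^4)^{p/2}\le3$. By Minkowski's integral inequality and (\ref{moments}), the $L^2$ norm of the integral is therefore at most
\[
2\int\EE^{1/2}|\bzeta\cdot\bar\beps|^{2p}\,d|\mu|
\le2\sqrt3\,\delta^p\int\|\bzeta\|^p\,d|\mu|
\le4\delta^p\|f\|_{s,\infty,1}.
\]
This is (\ref{taylor}).

Next put $v:=\langle\bSigma\bzeta,\bzeta\rangle/2n\le\delta^2\|\bzeta\|^2/2$. By (\ref{estimator}) and (\ref{inversion}), for every $\bx$,
\[
|g(\bx)-f(\bx)|\le\int_{\|\bzeta\|\le R}(e^v-1)\,d|\mu|+|\mu|\{\|\bzeta\|>R\}.
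\]
If $\|\bzeta\|\le R\le\sqrt n$, then $v\le\|\bSigma\|_{op}/2$, and so
\[
e^v-1\le e^v\min\{1,v\}\le e^v v^{p/2}\le e^{\|\bSigma\|_{op}/2}\,\delta^p\|\bzeta\|^p .
\]
Integrating and using (\ref{moments}) gives (\ref{uniform}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal} and Corollary~\ref{cor:ZL}}\label{pf:normal}
\begin{proof}
Since $\bar\beps\sim\calN(\mathbf 0,\bSigma/n)$, the variable $Z$ is standard normal. Insert (\ref{taylor}), (\ref{uniform}) and the tail bound in (\ref{moments}) into (\ref{split}), and divide by $\sigma_f(\btheta)\ge\delta\|f\|_{s,\infty,1}/\tau$. This gives (\ref{main}).

If $\|\bSigma\|_{op}=O(1)$ and $\delta R^s\to\infty$, the right-hand side of (\ref{main}) tends to zero. A sequence at vanishing $L^2$ distance from standard normal variables converges in law to $\calN(0,1)$, and its $L^2$ norm tends to $1$. This is (\ref{goal}). In the setting of the corollary, $\delta R^s\gtrsim n^{(s(1-\alpha)-1)/2}\to\infty$.
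\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}
\begin{proof}
(i) The function $f_R$ gives the same $g$ as $f$. Its norm is at most that of $f$, and it has no frequencies outside the ball of radius $R$. Theorem~\ref{thm:plugin} applied to $f_R$ therefore yields
\[
\Big\|\frac{g(\bar\bx)-f(\btheta)}{\sigma_f(\btheta)}-W\Big\|_{L^2}
\le\tau\big(4+e^{\|\bSigma\|_{op}/2}\big)\delta^{p-1}\to0,
\qquad
W:=b+\frac{\nabla f_R(\btheta)\cdot\bar\beps}{\sigma_f(\btheta)} .
\]
Both claims follow because $W\sim\calN(b,\rho^2)$.

(ii) Let $\bu$ be a unit eigenvector for the largest eigenvalue of $\bSigma$. Let $\phi$ be the characteristic function of a smooth even probability density supported in the unit ball. Then $\phi$ is a real even Schwartz function with $\phi(\mathbf 0)=1$. With $L:=R+2$, set
\[
f(\bx):=\phi(\bx)\sin(\bu\cdot\bx)+L^{-s}\phi(\bx)\cos(L\,\bu\cdot\bx).
\]
The first summand is odd, and its Fourier measure has total variation at most $1$ and support in $\{\|\bzeta\|\le2\}$. The second is even, and its Fourier measure has total variation $L^{-s}$ and support in $\{R+1\le\|\bzeta\|\le2L\}$. Hence $\|f\|_{s,\infty,1}\le2^{s+1}$. Also $\nabla f(\mathbf 0)=\bu$, so $\sigma_f(\mathbf 0)=\delta$ and (\ref{tau}) holds with $\tau=2^{s+1}$.

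Truncation removes the second summand, so $f_R$ is odd and $b=-1/(\delta L^s)$. Pass to a subsequence along which $\delta R^s$ is bounded. Then $\delta L^s$ is bounded too, and $|b|\ge b_0$ for some $b_0>0$. When $R\ge2$, the function $f_R$ is the first summand and $\rho=1$. When $R<2$, we have $|b|\ge4^{-s}/\delta$, and this bound tends to infinity. Thus $\liminf(b^2+\rho^2)\ge1+b_0^2$ along the subsequence, and both limits fail by (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We use the following case of the van Trees inequality~\cite{GL}. Let $\bar\bx\sim\calN(\btheta_0+t\bh,\bS)$ with $\langle\bS^{-1}\bh,\bh\rangle=1$, and let $\psi\in C^1[-c,c]$. The prior density $\lambda(t):=c^{-1}\cos^2(\pi t/2c)$ on $[-c,c]$ has Fisher information $\pi^2/c^2$, and every estimator $T$ satisfies
\begin{equation}\label{vantrees}
\sup_{|t|\le c}\EE_t\big(T(\bar\bx)-\psi(t)\big)^2
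\ge\frac{\big(\int_{-c}^c\psi'(t)\lambda(t)\,dt\big)^2}{1+\pi^2/c^2}.
\end{equation}

Take $\bS:=\bSigma/n$ and $\ba(\btheta):=\bS^{1/2}\nabla f(\btheta)$, so that $\|\ba(\btheta)\|=\sigma_f(\btheta)$. Write $\sigma_0:=\sigma_f(\btheta_0)$. For $\|\btheta-\btheta_0\|\le c\delta$, the bound $|e^{iw}-1|\le2|w|^{p-1}$ together with (\ref{moments}), (\ref{inversion}) and (\ref{tau}) gives
\[
\|\ba(\btheta)-\ba(\btheta_0)\|\le2\delta(c\delta)^{p-1}\|f\|_{s,\infty,1}\le\eta\sigma_0 .
\]
In particular $0<\sigma_f(\btheta)\le(1+\eta)\sigma_0$ on this ball. Now choose $\bh:=\bS^{1/2}\ba(\btheta_0)/\sigma_0$ and $\psi(t):=f(\btheta_0+t\bh)$. Then $\|\bh\|\le\delta$ and $\langle\bS^{-1}\bh,\bh\rangle=1$, and for $|t|\le c$,
\[
\psi'(t)=\langle\ba(\btheta_0+t\bh),\ba(\btheta_0)\rangle/\sigma_0\ge(1-\eta)\sigma_0 .
\]
Substituting this into (\ref{vantrees}) and dividing by $(1+\eta)^2\sigma_0^2$ proves (\ref{lower}).
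\end{proof}

\end{document}
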